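# AN INTERIOR METHOD FOR QUASI-CONCAVE-CONVEX GAMES AND THE CHOICE OF THE BARRIER FUNCTION

Claude

*Autonomous unpublished manuscript*

**An interior method is given for separately continuous quasi-concave-convex games in Hilbert spaces. For a prescribed level and self-concordant barriers, its number of local inspections of the payoff has the optimal worst-case order. Among barriers that are sums over the constraints, we determine which make the penalty method converge (with a quadratic term added) and, under a regularity condition, which have paths of polynomial length in matrix games. The inverse barrier has neither property.**

**I. Introduction.** Sion's theorem [15] provides saddle points for quasi-concave-convex games, and one would like to approach them from the interior of the sets of strategies. Hartung [8] proposed to solve the games with payoffs $f+rg$, $r\to+0$, where $g$ is a barrier such as the logarithmic one of Frisch [6] or the inverse one of Carroll [4]. His theorem leaves three matters open. It assumes that $f+rg$ is again quasi-concave-convex, although sums do not preserve this property. It gives only cluster points when the solution is not unique. And it gives no bound for the number of stages.

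Polynomial interior methods have since been found for concave-convex payoffs compatible with a self-concordant barrier [12], [13], and for generalized linear-fractional problems [14]. The recent treatment of Sion's theorem in [16] also returns to concave-convex payoffs for its algorithm. We know of no published interior method with a complexity bound for Sion's class.

In §II we give such a method, with no hypothesis on $f+rg$. Its stages are local inspections of $f$. These are idealized operations, and we count them, not arithmetic operations. With $\nu$-self-concordant barriers on bounded sets, a prescribed level is decided to relative accuracy $\delta$, and a strategy securing it is found, in $O(\nu\log(1/\delta))$ stages in any dimension. We show that this order is optimal.

We then classify the barriers built from one function $\psi$ of the slacks. In §III we show that, with a quadratic term added, the whole sequence converges for every concave-convex game if and only if $t\psi'(t)\to0$. In §IV we show, for regular $\psi$, that all matrix games have paths of polynomial length if and only if $t\psi'(t)$ varies at most polylogarithmically. For the inverse barrier only nonpolynomial upper bounds were obtained in [10]. We prove that its path can indeed be exponentially long.

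**II. An interior method for quasi-concave-convex games.** The penalized games may have no solution at all.

An example: Let $f(x,y)=(xy)^3$ on $[-1,2]^2$, with $x$ maximizing. This payoff is quasi-concave-convex, and $(0,0)$ is its only saddle point. Take $g(x,y)=k(y)-k(x)$ with $k(x)=-\log(1+x)-\log(2-x)$. If $f+rg$ had saddle points $(x,y)$ along a sequence $r\to0$, they would tend to $(0,0)$. From $3x^2y^3=rk'(x)$ and $k'(0)\ne0$ we would get $r=o(|y|^3)$. The first player would then gain by moving to $\frac12\operatorname{sign}y$, a contradiction.

We therefore use the level sets of the barriers. Let $A,B$ be closed convex sets with nonempty interiors in real Hilbert spaces. They need not be bounded. Let $k$ on $\operatorname{int}A$ and $h$ on $\operatorname{int}B$ be differentiable and strictly convex, with minimum $0$, and assume that
$$A_\alpha:=\{x\mid k(x)\le\alpha\},\qquad B_\beta:=\{y\mid h(y)\le\beta\}$$
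are closed and bounded. Let $f:\operatorname{int}A\times\operatorname{int}B\to\mathbf R$ be quasi-concave-convex and continuous in each variable. By Sion's theorem in the weak topologies, $f$ has a saddle point on every $A_\alpha\times B_\beta$. Put
$$D_k(u,x):=k(u)-k(x)-\langle k'(x),u-x\rangle ,$$
define $D_h$ likewise, and fix $\eta>0$.

DEFINITION 1.

(a) The *cell* at $(x,y)$ is the open set
$$\{u\mid D_k(u,x)<\eta\}\times\{v\mid D_h(v,y)<\eta\}.$$

(b) An *inspection* of a set returns, for each of its points $(x',y')$, the value $f(x',y')$ and vectors $a,b$ such that
$$f(u,y')>f(x',y')\Rightarrow\langle a,u-x'\rangle>0,$$
$$f(x',v)<f(x',y')\Rightarrow\langle b,v-y'\rangle>0 .$$
Here $a=0$ exactly when $x'$ maximizes $f(\cdot,y')$, and $b=0$ exactly when $y'$ minimizes $f(x',\cdot)$.

Such vectors exist by the separation theorem. Where $f$ is differentiable with nonzero partial gradients, we can take $a=f_x$ and $b=-f_y$. Counting local operations in this way is analogous to the use of ball oracles in [3].

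THEOREM 1. *Let $c\in\mathbf R$ and $T>0$. After inspecting at most $\lfloor 2T/\eta\rfloor+1$ cells, the method below gives one of the following:*

(i) *a point $y\in B_T$ with $f(x,y)\le c$ for all $x\in A_T$;*

(ii) *a point $x\in A_T$ with $f(x,y)\ge c$ for all $y\in B_T$.*

The method projects fixed centers onto accumulating cuts, an idea of Haugazeau [9]. The cuts cannot be averaged as in the concave-convex case. Instead, each cut is labelled with the barrier value of the opponent.

An inspected point $(x',y')$ with $f(x',y')\le c$ gives the *$x$-cut* $\{u\mid\langle a,u-x'\rangle\ge0\}$ with *label* $h(y')$. A point with $f(x',y')>c$ gives the *$y$-cut* $\{v\mid\langle b,v-y'\rangle\ge0\}$ with label $k(x')$. If the vector is $0$, the cut is taken to be the empty set.

Let $P_\beta$ be the intersection of $\operatorname{int}A$ with all known $x$-cuts of label $<\beta$. Let $Q_\alpha$ be the intersection of $\operatorname{int}B$ with all known $y$-cuts of label $<\alpha$. By Definition 1,
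$$(1)\qquad \begin{aligned}f(u,v)>c\ \text{ whenever } h(v)<\beta\quad&\Rightarrow\quad u\in P_\beta,\\ f(u,v)\le c\ \text{ whenever } k(u)<\alpha\quad&\Rightarrow\quad v\in Q_\alpha .\end{aligned}$$
Put
$$p(\beta):=\min_{P_\beta}k,\qquad q(\alpha):=\min_{Q_\alpha}h,$$
with value $\infty$ for an empty set. Both functions are nondecreasing. Finite minima are attained, by weak compactness, at unique points $\xi(\beta)$ and $\zeta(\alpha)$.

DEFINITION 2. A pair $\alpha,\beta\ge0$ is *settled* if $p(\beta)\ge\alpha$ or $q(\alpha)\ge\beta$.

The pair $(0,0)$ is settled from the start. A settled pair remains settled when cuts are added.

LEMMA 1. *If all pairs with $\alpha+\beta\le t$ are settled, at most one further inspection settles all pairs with $\alpha+\beta\le t+\eta$.*

*Proof.* (i) We first choose the cell. Let
$$\alpha_0:=\sup\{\alpha\in[0,t]\mid p(t-\alpha)\ge\alpha\},\qquad\beta_0:=t-\alpha_0 .$$
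For $0\le\alpha<\alpha_0$ we have $p(t-\alpha)\ge\alpha$. For $\alpha_0<\alpha\le t$ the hypothesis gives $q(\alpha)\ge t-\alpha$. Letting $\alpha\to\alpha_0$ and using monotonicity, we get
$$(2)\qquad p(\beta)\ge\alpha_0\ \text{ for }\beta>\beta_0,\qquad q(\alpha)\ge\beta_0\ \text{ for }\alpha>\alpha_0 .$$
An unsettled pair has $\alpha+\beta>t$, so by (2) it has both $\alpha>\alpha_0$ and $\beta>\beta_0$.

The sets $P:=\bigcup_{\beta>\beta_0}P_\beta$ and $Q:=\bigcup_{\alpha>\alpha_0}Q_\alpha$ are convex. If one is empty, every pair is settled. Otherwise let $x$ minimize $k$ on $\operatorname{cl}P\cap\operatorname{int}A$, and let $y$ minimize $h$ on $\operatorname{cl}Q\cap\operatorname{int}B$. The optimality conditions and (2) give
$$(3)\qquad D_k(u,x)\le k(u)-\alpha_0\ \ (u\in P),\qquad D_h(v,y)\le h(v)-\beta_0\ \ (v\in Q).$$
We inspect the cell at $(x,y)$.

(ii) Suppose a pair with $\alpha+\beta\le t+\eta$ is still unsettled. Then
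$$\alpha_0<\alpha<\alpha_0+\eta,\qquad \beta_0<\beta<\beta_0+\eta.$$
Let $\xi=\xi(\beta)$ and $\zeta=\zeta(\alpha)$ be formed with the new cuts included. We have $\xi\in P$, $k(\xi)<\alpha$, $\zeta\in Q$ and $h(\zeta)<\beta$. By (3), $(\xi,\zeta)$ lies in the inspected cell.

Assume first that $f(\cdot,\zeta)\le c$ near $\xi$. Then every $(x',\zeta)$ with $x'$ near $\xi$ has given an $x$-cut of label $h(\zeta)<\beta$, and this cut contains $\xi$. In particular the cut at $\xi$ is not empty, so $f(u,\zeta)>f(\xi,\zeta)$ for some $u$. For small $\theta>0$ the point $x'=\xi+\theta(u-\xi)$ still has $f(u,\zeta)>f(x',\zeta)$. Its vector $a$ satisfies $\langle a,u-x'\rangle>0$, hence $\langle a,\xi-x'\rangle<0$. This cut excludes $\xi$, a contradiction.

Otherwise there is an $x'$ with $f(x',\zeta)>c$, so near to $\xi$ that $k(x')<\alpha$ and $(x',\zeta)$ lies in the cell. Then $f(x',\cdot)>c$ near $\zeta$. The same argument gives a $y$-cut of label $k(x')<\alpha$ which excludes $\zeta$, again a contradiction. ∎

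LEMMA 2. *Let all pairs with sum at most $t$ be settled, and let $T>0$.*

(a) *If $T+q(T)<t$, then $f(\cdot,\zeta(T))\le c$ on $A_T$, and $\zeta(T)$ minimizes $h$ among all points with this property.*

(b) *If $T+p(T)<t$, then $f(\xi(T),\cdot)\ge c$ on $B_T$.*

*Proof.* (a) Let $q(T)<\beta\le t-T$ and $0\le\alpha<T$. Since $(T,\beta)$ is settled, $p(\beta)\ge T$, and so $A_\alpha\cap P_\beta=\emptyset$. By (1), the game on $A_\alpha\times B_\beta$ has value at most $c$. Thus
$$\{v\in B_\beta\mid f(\cdot,v)\le c\text{ on }A_\alpha\}\neq\emptyset .$$
These sets are weakly compact and decrease as $\alpha\uparrow T$, $\beta\downarrow q(T)$. A common point $v$ has $h(v)\le q(T)$, and $f(u,v)\le c$ whenever $k(u)<T$. By (1), $v\in Q_T$, so $v=\zeta(T)$. The inequality extends to $A_T$ by continuity. The last assertion also follows from (1).

(b) Let $p(T)<\alpha\le t-T$ and $0\le\beta<T$. Now $B_\beta\cap Q_\alpha=\emptyset$. By (1) and the existence of a saddle point, the game on $A_\alpha\times B_\beta$ has value greater than $c$. An optimal strategy of the first player therefore belongs to
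$$\{u\in A_\alpha\cap P_\beta\mid f(u,\cdot)\ge c\text{ on }B_\beta\}.$$
These weakly compact sets decrease as $\alpha\downarrow p(T)$, $\beta\uparrow T$. A common point lies in $\bigcap_{\beta<T}P_\beta=P_T$ and has $k\le p(T)$. It is therefore $\xi(T)$, and continuity completes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 1 until $t>2T$. If the game on $A_T\times B_T$ has value at most $c$, then (1) gives $q(T)\le T$. Otherwise (1) gives $p(T)\le T$. So at least one of these inequalities holds. The method returns $\zeta(T)$ if $q(T)\le T$, and $\xi(T)$ if not. Lemma 2 applies. ∎

We recall three facts about a $\nu$-self-concordant barrier $k$ of a bounded set $A$, with minimum $k(x_0)=0$; see [13, Chapter 2]. They are statements along lines, and so do not depend on the dimension. Write $\|u\|_x^2=k''(x)[u,u]$.

- The ball $\|u-x\|_x\le1$ lies in $A$.
- $D_k(u,x)\ge s-\log(1+s)$, where $s=\|u-x\|_x$.
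- For $x\in A$ and $0<\delta<1$, the point $x^\delta:=x+\delta(x_0-x)$ has $k(x^\delta)\le\nu\log(1/\delta)$.

By the second fact, a cell with $\eta=1/16$ lies in a product of two local balls of radius $1/2$. By the third, the choice $T=\nu\log(1/\delta)$ in Theorem 1 covers all opposing strategies $x^\delta$, respectively $y^\delta$.

COROLLARY. *Let $A,B$ be bounded, and let $k,h$ be $\nu$-self-concordant barriers. Let $f$ be defined on $A\times B$ with $|f|\le1$. Suppose that replacing $x$ by $x^\delta$, or $y$ by $y^\delta$, changes $f$ by at most $\varepsilon<1$. Then*
$$\bigl(32\,\nu\log(1/\delta)+1\bigr)\,\lceil\log_2(2/\varepsilon)\rceil$$
*inspections of cells with $\eta=1/16$ give interior points $\hat x,\hat y$ with*
$$\sup_{x\in A}f(x,\hat y)-\inf_{y\in B}f(\hat x,y)\le3\varepsilon .$$

*Proof.* Take $T=\nu\log(1/\delta)$. We keep levels $c_-<c_+$ and points with $f(\hat x,\cdot)\ge c_-$ on $B_T$ and $f(\cdot,\hat y)\le c_+$ on $A_T$, starting from $c_\pm=\pm1$. Theorem 1 at the middle level halves $c_+-c_-$. We stop when this difference is at most $\varepsilon$. Passing from $A_T,B_T$ to $A,B$ costs $2\varepsilon$. ∎

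For bilinear payoffs $O(\sqrt\nu\log(\nu/\varepsilon))$ local steps suffice [13]. The next theorem shows that the square root is lost in Sion's class, and that the order in Theorem 1 is exact. We do not claim that the bisection factor in the Corollary is necessary.

THEOREM 2. *Let $B$ be the product of $\nu$ unit discs, with the $\nu$-self-concordant barrier $h(y)=-\sum\log(1-|y_i|^2)$. Let $m\in\mathbf N$, $T=5\nu m$ and $c=1/2$. Every deterministic method that produces (i) or (ii) of Theorem 1 for all Lipschitz quasi-convex payoffs $f(y)$ needs at least $T/5$ inspections in the worst case. This holds even if each inspection covers the product of $\operatorname{int}A$ with an arbitrary local ball of radius $1/2$.*

*Proof.* Put $e_\theta=(\cos\theta,\sin\theta)$ and $s_l=8^{-l}$. Let $C(\theta,s)$ be the cap $\langle z,e_\theta\rangle\ge\cos s$ of the disc. For each disc $i$ we shall choose angles
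$$\theta_{i,0}=0,\qquad\theta_{i,l}=\theta_{i,l-1}\pm4s_l\quad(l=1,\dots,m).$$
The caps $C(\theta_{i,l},s_l)$ decrease with $l$. Number the pairs $(i,l)$ by $j=1,\dots,N=\nu m$, in order of increasing $l$.

For $j=(i,l)$ let $g_j(y)$ be a piecewise linear nonincreasing function of $\langle y_i,e_{\theta_{i,l}}\rangle$. We take it to be $0$ on $C(\theta_{i,l},s_l)$ and $N+1-j$ outside $C(\theta_{i,l},2s_l)$. Then $f=\max_jg_j$ is Lipschitz and quasi-convex. It vanishes at the point with components $(\cos s_m)e_{\theta_{i,m}}$, where $h=-2\nu\log\sin s_m\le T$. Hence (ii) is impossible.

On a local ball of radius $1/2$, an affine function that is nonnegative on $B$ varies by a factor of at most $3$. Let $\theta,\theta'$ be the two candidates for $\theta_{i,l}$. The function $1-\langle z,e_\theta\rangle$ is at most $2s_l^2$ on $C(\theta,2s_l)$, and at least $1-\cos6s_l\ge12s_l^2$ on $C(\theta',2s_l)$. So the $i$th projection of such a ball misses one of these two caps.

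At the $j$th inspection we choose the $j$th sign so that the cap is missed. On the inspected ball we then have $g_j=N+1-j$, which exceeds every later $g_{j'}$. As $b$ we return the direction $e_{\theta_{i,l}}$, placed in the $i$th disc, of the first function attaining the maximum. These answers are correct whatever signs are chosen later.

If the method stops after fewer than $N$ inspections, we choose the next cap to miss its output $y$. Then $f(y)\ge1>c$, and (i) fails. ∎

**III. Barriers for which the whole sequence converges.** Let $A,B$ be bounded subsets of Hilbert spaces. Assume that each is given by finitely many inequalities $s_i\ge0$, where the $s_i$ are continuous, concave, at most $1$ on the set, and all positive at some point.

Let $\psi:(0,1]\to\mathbf R$ be convex, decreasing and differentiable, with $\psi(+0)=\infty$. On $\operatorname{int}A$ put
$$k(x):=|x|^2+\sum_i\psi(s_i(x)),$$
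and define $h$ likewise. Additive constants play no role. The quadratic term ensures uniqueness. Throughout this section, payoffs are bounded and uniformly continuous on $A\times B$.

DEFINITION 3.

(a) The *weight* of $\psi$ is $\omega(t):=-t\psi'(t)$.

(b) Let $S$ be a nonempty closed convex set of feasible points, and let $I$ be the set of indices with $s_i\equiv0$ on $S$. The *center* $z_S$ is the unique minimizer on $S$ of
$$b_S(z):=|z|^2+\sum_{i\notin I}\psi(s_i(z)).$$

The function $b_S$ is finite at some point of $S$, as we see by averaging finitely many points. For concave-convex $f$, the payoff $f(x,y)-rk(x)+rh(y)$ has a unique saddle point $(x_r,y_r)$. Existence follows from [8, Theorem 1] in the weak topologies, since the relevant level sets are weakly compact.

THEOREM 3. *The following are equivalent:*

(i) *$\omega(t)\to0$ as $t\to+0$;*

(ii) *for all such $A,B$ and every concave-convex $f$, the points $(x_r,y_r)$ converge in norm as $r\to+0$.*

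*In this case the limit is the center of the set of saddle points.*

*Moreover, let (i) hold and let $f$ be quasi-concave-convex with value $v$. Let $c_n>v$, $c_n\to v$ and $T_n\to\infty$. Then the minimizers $y_n$ of $h$ subject to $f(\cdot,y)\le c_n$ on $A_{T_n}$ converge in norm to the center of the second player's optimal set.*

For differentiable $k,h$, the $y_n$ are the points produced by Lemma 2(a). The corresponding statement for the first player follows by symmetry.

Divergent logarithmic paths were constructed in [7]. Convergence is known for linear programs with a wide class of barriers [2], and for Bregman functions that stay finite on the boundary [11]. Theorem 3 gives the exact condition when the barrier is infinite on the boundary and the concave-convex payoff is arbitrary.

LEMMA 3. *Let $\omega(+0)=0$ and $b(z):=|z|^2+\sum_i\psi(s_i(z))$. Let $z_n$ be interior points whose weak cluster points lie in $S$. If $b(z_n)\le b(\frac12(z_n+z_S))$ for all $n$, then $z_n\to z_S$ in norm.*

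*Proof.* For $i\in I$, weak upper semi-continuity gives $s:=s_i(z_n)\to0$. At the midpoint the slack is at least $s/2$. The $i$th term of $b$ therefore increases by at most
$$\psi(s/2)-\psi(s)\le\omega(s/2)\to0.$$
Consequently
$$b_S(z_n)\le b_S\Bigl(\frac{z_n+z_S}2\Bigr)+o(1)\le\frac{b_S(z_n)+b_S(z_S)}2-\frac{|z_n-z_S|^2}4+o(1).$$
By weak lower semi-continuity, $\liminf b_S(z_n)\ge b_S(z_S)$. Hence $|z_n-z_S|\to0$. ∎

*Proof of Theorem 3.* Assume (i), and let $f$ be concave-convex. For interior $x,y$ the saddle inequalities give
$$(4)\qquad f(x,y_r)-f(x_r,y)\le r\,[\,k(x)+h(y)-k(x_r)-h(y_r)\,].$$
As $k,h$ are bounded below, every weak cluster point belongs to the set $S$ of saddle points of $f$.

Now take for $(x,y)$ in (4) the midpoint of $(x_r,y_r)$ and $z_S=(x_S,y_S)$. The left side is at least $\frac12[f(x_S,y_r)-f(x_r,y_S)]\ge0$. So Lemma 3 applies on $A\times B$, and gives (ii) with the stated limit.

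In the quasi-concave-convex case the $y_n$ exist by uniform continuity, and their weak cluster points are optimal. The midpoint of $y_n$ and any optimal strategy satisfies the constraint defining $y_n$. Lemma 3 applies on $B$.

Suppose now that (i) fails. Choose small numbers $t_j>0$ with $t_{j+1}\le t_j/3$ and $\inf_j\omega(2t_j)>0$. Let $B=[-\frac12,\frac12]\times[0,1]$, with coordinates $(u,w)$. Then $h=h_1(u)+h_2(w)$, where
$$h_1=u^2+\psi(\tfrac12+u)+\psi(\tfrac12-u),\qquad h_2=w^2+\psi(w)+\psi(1-w).$$
Put $l_j:=w-t_j(1+(-1)^ju)$, and let $z_j=(u_j,w_j)$ minimize $h$ subject to $l_j\le0$. The constraint is active, with multiplier $\mu_j=-h_2'(w_j)$, and
$$(-1)^jh_1'(u_j)=t_j\mu_j\ge\tfrac12\omega(2t_j)-O(t_j).$$
Since $h_1'$ is continuous, odd and increasing, $\liminf(-1)^ju_j>0$.

Let $f=\sum_j a_j\max(l_j,0)$. We choose positive numbers $a_1,r_1,a_2,r_2,\dots$ successively, so that
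$$r_j\to0,\qquad r_j\mu_j\le a_j,\qquad\sum_{i>j}a_i\le r_j/j .$$
The terms with $i<j$ vanish at $z_j$. Hence $z_j$ minimizes the $j$th partial sum plus $r_jh$. The remaining terms have total Lipschitz constant at most $2r_j/j$. By strong convexity the minimizer of $f+r_jh$ is within $1/j$ of $z_j$. These minimizers do not converge, so (ii) fails. ∎

**IV. Barriers with paths of polynomial length.** We now consider a matrix game with the penalized payoff
$$x^{\mathsf T}My-r\sum_i\psi(x_i)+r\sum_j\psi(y_j)$$
on the relative interiors of two simplices. Put $q:=-\psi'$; the notation $q$ of §II is no longer needed.

DEFINITION 4. The function $\psi$ of §III is *regular* if it is of class $C^2$, $q>0$, and for some $\kappa\ge1$
$$1/\kappa\le t\psi''(t)/q(t)\le\kappa\qquad(0<t\le1).$$

For regular $\psi$ we have
$$(5)\qquad(t/s)^{1/\kappa}\le q(s)/q(t)\le(t/s)^\kappa\qquad(0<s\le t\le1).$$
Also $\omega(s)$ and $\omega(t)$ differ by a factor of at most $(t/s)^\kappa$.

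The saddle points $z(r)=(x(r),y(r))$ form a $C^1$ curve. We measure it in the distance $\max_i|\log(z_i/z_i')|$, in which a short interior step has bounded length. Let $\Lambda(L)$ be the greatest length of the arc $2^{-L}\le r\le2^L$, over all integer matrices with at most $L$ rows and columns and with entries of modulus at most $2^L$. Put
$$\Delta(L):=\max\{\omega(s)/\omega(t)\mid 2^{-L}\le s,t\le1\}.$$

THEOREM 4. *Let $\psi$ be regular. There are constants $C,\gamma>0$, depending only on $\psi$, such that for all large $L$:*

(i) $\Lambda(L)\le CL^{3/2}\Delta(CL)^{1/2}$;

(ii) $\Lambda(CL)\ge\Delta(L)^\gamma/(CL)-1$.

*Thus $\Lambda$ is polynomially bounded if and only if $\Delta$ is.*

Unequal weights were used in [5] to bend a logarithmic path, by means of exponentially many redundant constraints. The examples of [1] use coefficients with exponentially many digits. Here the game has a description of polynomial length, and the unequal weights come from the barrier itself.

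*Proof.* (i) The numbers $(My)_i+rq(x_i)$ do not depend on $i$, and the numbers $(M^{\mathsf T}x)_j-rq(y_j)$ do not depend on $j$. Each player has a probability of at least $1/L$. Hence $q(z_i)\le q(1/L)+2^{2L+1}$, and (5) gives $z_i\ge2^{-CL}$.

Differentiate the two systems with respect to $\log r$, multiply them by $\dot x$ and $\dot y$, and subtract. The terms containing $M$ cancel, leaving
$$\sum\psi''(z_i)\dot z_i^2=\sum q(z_i)\dot z_i .$$
With $d_i=\dot z_i/z_i$, regularity gives $\sum\omega(z_i)d_i^2\le\kappa\sum\omega(z_i)d_i$. By Cauchy's inequality,
$$\sum\omega(z_i)d_i^2\le\kappa^2\sum\omega(z_i).$$
Thus $\max|d_i|\le\kappa(2L\,\Delta(CL))^{1/2}$, and integration gives (i).

(ii) We build a chain of folding maps, each of which has little influence on the preceding one.

*The folding map.* Choose $u_-\in(0,\frac12)$ with $(1-u_-)^{-\kappa}\le\frac54$. Put $u_+=1-6^{-\kappa}$ and $R=12^{\kappa^2}$. For $0<\lambda\le1/R$ let $\chi_\lambda$ be the inverse of $a\mapsto q(\lambda a)/q(\lambda)$.

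By (5), $\chi_\lambda$ maps $[6^{-\kappa}/2,\,3]$ into $[1/R,R]$, with a Lipschitz constant independent of $\lambda$. It is decreasing, and
$$\chi_\lambda(1)=1,\qquad\chi_\lambda(1-u_-)\le\tfrac54,\qquad\chi_\lambda(1-u_+)\ge6 .$$
So there is a $\theta>0$, independent of $\lambda$ and with $2\theta\le\min(u_-,6^{-\kappa})$, such that for $|e|,|e'|\le\theta$
$$(6)\qquad\chi_\lambda(1+v+e)+\chi_\lambda(1-v+e')-4\ \begin{cases}<-1,&|v|=u_-,\\>1,&|v|=u_+.\end{cases}$$

*The game.* Let $\epsilon\le2^{-4\kappa}$ be a small constant, fixed below, and put $\gamma=1/\log_2(1/\epsilon)$. On $[2^{-L},L^{-2}]$ the weight varies by a factor of at least $\Delta(L)L^{-4\kappa}$. Put
$$n:=\lfloor\gamma\log_2(\Delta(L)L^{-4\kappa})\rfloor .$$
Then $n\le L$ and $2^n\ge\Delta(L)^\gamma/(2L)$. If $n<1$, (ii) is trivial. Otherwise continuity gives $\lambda_0,\dots,\lambda_n\in[2^{-L},L^{-2}]$ whose weights $\omega_j=\omega(\lambda_j)$ satisfy $\omega_{j+1}=\epsilon\omega_j$.

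The pure strategies are arranged in layers $0,\dots,n$. Even layers belong to the first player and odd layers to the second. Layer $0$ has one strategy, whose probability we write as $\lambda_0a_0$. Layer $j\ge1$ has two, with probabilities $\lambda_ja_j$ and $\lambda_jb_j$. Each player also has a spare strategy carrying the remaining probability. Put
$$u_0:=(a_0-1)/\sqrt\epsilon,\qquad u_j:=a_j+b_j-4\quad(j\ge1),$$
$$f:=-\omega_0a_0-\sum_{j=1}^n(-1)^j\omega_j\bigl[(1+u_{j-1})a_j+(1-u_{j-1})b_j\bigr].$$
This payoff is affine in the probabilities of each player. It is therefore a matrix game, with at most $L+2$ rows and columns and with entries of modulus $2^{O(L)}$. We round the entries to the nearest integers.

*The equations.* Suppose $r\in[\frac12,2]$, all $a_j,b_j\in[1/R,R]$, and $L$ is large. Then both spare probabilities are at least $\frac12$. Dividing the stationarity conditions in layer $j$ by $\omega_j$, we get
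$$(7)\qquad\begin{aligned}r\,q(\lambda_0a_0)/q(\lambda_0)&=1-\sqrt\epsilon\,(a_1-b_1)+o(1),\\ r\,q(\lambda_ja_j)/q(\lambda_j)&=1+u_{j-1}-\epsilon(a_{j+1}-b_{j+1})+o(1),\\ r\,q(\lambda_jb_j)/q(\lambda_j)&=1-u_{j-1}-\epsilon(a_{j+1}-b_{j+1})+o(1).\end{aligned}$$
For $j=n$ the term with $\epsilon$ is absent. The terms $o(1)$ come from the spare strategies and the rounding. They are continuous in the unknowns, and uniformly $O(1/q(\lambda_j))=O(L^{-2/\kappa})$.

*Solutions with prescribed signs.* Fix signs $\sigma_0,\dots,\sigma_{n-1}$. We take independent unknowns in the box
$$|r-1|\le\theta',\qquad \sigma_jv_j\in[u_-,u_+]\ \ (0\le j<n),\qquad a_j,b_j\in[1/R,R]\ \ (1\le j\le n).$$
Set $a_0=1+\sqrt\epsilon\,v_0$ and $v_n=0$, and replace $u_{j-1}$ by $v_{j-1}$ in (7). The system takes the form
$$r=\hat r,\qquad a_j=\hat a_j:=\chi_{\lambda_j}(1+v_{j-1}+e_j),\qquad b_j=\hat b_j:=\chi_{\lambda_j}(1-v_{j-1}+e_j').$$
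Here $\hat r,e_j,e_j'$ are continuous on the box, and
$$\hat r=1+O(\sqrt\epsilon)+o(1),\qquad e_j,e_j'=O(\theta'+\epsilon)+o(1).$$
Choose first $\theta'$ small, then $\epsilon$ small, and then $L$ large, so that $|\hat r-1|\le\theta'$ and $|e_j|,|e_j'|\le\theta$.

Assign to the unknowns $r,a_j,b_j,v_{j-1}$ the respective functions
$$r-\hat r,\qquad a_j-\hat a_j,\qquad b_j-\hat b_j,\qquad\hat a_j+\hat b_j-4-v_j .$$
Each is nonpositive on one face belonging to its unknown and nonnegative on the opposite face. For the last function this follows from (6). By the Poincaré–Miranda theorem the functions have a common zero. There $v_j=u_j$ for all $j$, so (7) holds. By strict concave-convexity the resulting point is $z(r)$.

At this point $1+v_{j-1}+e_j$ and $1-v_{j-1}+e_j'$ lie on opposite sides of $1$, each at distance at least $u_-/2$. By (5),
$$(8)\qquad\sigma_{j-1}\log(b_j/a_j)\ge u_-/\kappa\qquad(j=1,\dots,n).$$
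The $2^n$ choices of signs thus give $2^n$ points of the arc, with mutual distances at least $u_-/\kappa$. Its length is at least $(2^n-1)u_-/\kappa$, which proves (ii). ∎

COROLLARY. *Let $\psi(t)=t^{-p}$, $p>0$; the case $p=1$ is Carroll's barrier. There is a $d>0$, and for large $L$ a matrix game with $O(L)$ strategies and integer entries of $O(L)$ digits, with the following property. Every polygon that passes within distance $d$ of all points $z(r)$, $\frac12\le r\le2$, has $2^{\Omega(L)}$ segments.*

*Proof.* Here $\Delta(L)=2^{pL}$, so $n=\Omega(L)$. Take $d=u_-/(3\kappa)$. By (8) the polygon realizes all $2^n$ sign patterns of the linear functions $b_j-a_j$. One segment realizes at most $n+1$ of them. ∎

REMARK. The logarithm has $\omega\equiv1$. Its paths in matrix games have polynomial length, but it fails the condition of Theorem 3. The inverse barrier has $\omega(t)=1/t$ and fails both conditions. The two conditions are nevertheless compatible. The function
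$$\psi(t)=\sqrt{2+\log(1/t)}$$
is regular, and has $\omega(t)=1/(2\psi(t))\to0$ and $\Delta(L)\le\sqrt{1+L}$.

**V. Computational aspects.** In the differentiable case the construction of §II leads to unconstrained equations like those of [8], but with one weight for each player. Let the spaces be finite dimensional, and let $f,k,h$ be of class $C^2$, with $k'',h''$ positive definite.

Consider a saddle point $(x,y)$ of value $c$ on $A_\alpha\times B_\beta$, where $\alpha,\beta>0$ and $\alpha+\beta=t$. If its partial gradients do not vanish, then
$$(*)\qquad f_x=r\,k'(x),\qquad f_y=-s\,h'(y),\qquad f(x,y)=c,\qquad k(x)+h(y)=t$$
for some $r,s>0$. Conversely, by quasi-concave-convexity, a solution with $r,s>0$ and nonzero gradients is a saddle point on $A_{k(x)}\times B_{h(y)}$.

At every such solution the Jacobian of $(*)$ with respect to $(x,y,r,s)$ is nonsingular. Indeed, let $(u,v,\dot r,\dot s)$ lie in its kernel. The last two equations give
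$$r\langle k',u\rangle-s\langle h',v\rangle=0,\qquad\langle k',u\rangle+\langle h',v\rangle=0,$$
so both scalar products vanish. Multiplying the first two linearized equations by $u$ and $v$ and subtracting, we obtain
$$(f_{xx}-rk'')[u,u]=(f_{yy}+sh'')[v,v].$$
Since $u\perp f_x$ and $v\perp f_y$, quasi-concave-convexity gives $f_{xx}[u,u]\le0\le f_{yy}[v,v]$. Hence $u=v=0$, and then $\dot r=\dot s=0$.

As long as the partial gradients do not vanish, the solutions therefore form a $C^1$ curve in $t$, without turning points or branchings, and Newton's method converges locally at each of its points. This holds whether or not the penalized game has a saddle point. We have not bounded the number of Newton steps within one cell; that would require quantitative smoothness assumptions on $f$.
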